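# On the Mixing Time of Stochastic Gradient Descent: Convex Losses without Curvature or Injected Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long stochastic gradient descent (SGD) with a constant step size $\eta$ takes to reach equilibrium on a smooth convex problem. Suppose that the stochastic gradients at a minimizer have norm at most $G$ and covariance at least $\sigma^2I$. Let $R$ be the diameter of the set on which the objective is within $\eta G^2$ of its minimum. We prove that the 2-Wasserstein mixing time from this set, at accuracy $\epsilon R$, lies between $cR^2/(\eta G)^2$ and $CR^2\log(1/\epsilon)/(\eta\sigma)^2$, for all $\epsilon<1/4$ down to order $\sqrt\eta$. Both bounds hold for every instance. The Hessian may vanish on an open set, the minimizer need not be unique, and the noise may come from a finite dataset.

The proof steers one run of SGD toward another by slightly reweighting its samples. For losses with bounded fourth derivatives, we further show that the stationary law is unique and that two runs fed the same samples merge exponentially fast. The rate has the optimal order $\eta^2/R^2$ at every smooth minimum of finite order, however anisotropic, and in particular for every real-analytic objective in our class.

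## 1 Introduction

To minimize an objective $f(x)=\mathbb E_{z\sim\nu}\,\ell(x,z)$ over $\mathbb R^d$, SGD draws independent samples $z_t\sim\nu$ and iterates

$$x_{t+1}=x_t-\eta\,\nabla\ell(x_t,z_t).\tag{1.1}$$

With a constant step size, the iterates form a Markov chain that keeps fluctuating around the minimizers. Its stationary law governs the bias of averaged SGD and underlies inference from the iterates [DDB20, YBVE21]. To use this law, one must know how long the chain takes to reach it.

For strongly convex objectives, two runs that share their samples contract at a rate of order $\eta$ [DDB20]. Geometric convergence has since been extended to objectives that are strongly convex only near the minimizer [ZHCX25]. It is also known for flat minima that are equally flat in all directions, or separable across coordinates [ZMM26]. All these results assume curvature of a prescribed form. To our knowledge, the mixing time for a general convex objective has remained open.

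Two difficulties arise together. Where the Hessian vanishes, runs that share their samples move in parallel and do not approach each other. For the Langevin algorithm, one overcomes this by shifting the Gaussian noise [AT23]. On a finite dataset, however, the law of $x_t$ is finitely supported, and a small shift of the noise produces a singular measure.

Our approach changes the probabilities of the samples and leaves their values alone. If the stochastic gradients span $\mathbb R^d$, a reweighting of size $\beta$ produces a drift of order $\eta\beta$ in any chosen direction, at an entropy cost of order $\beta^2$ per step. By convexity, the gradient steps never undo the progress made in this way. We can therefore close a gap of length $r$, up to an error of order $\eta$, in about $r^2/(\eta\sigma)^2$ steps at bounded total cost.

We obtain the following results.

- **The mixing time of every instance.** For each fixed problem and fixed $\epsilon<1/4$, the mixing time is $\Theta(R^2/\eta^2)$ as $\eta\to0$. It is always $O(\eta^{-2})$, and has this order exactly when the minimizer is not unique.
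- **Exponential convergence without curvature.** With bounded fourth derivatives, SGD has a unique stationary law for small $\eta$, and converges to it at an exponential rate that is polynomial in the problem parameters.
- **The optimal rate at flat minima.** At a smooth minimum of order $m$, that rate has order $\eta^{2-2/m}$. Neither isotropy nor separability is required.

Section 2 discusses earlier work. Sections 3 and 4 state the results, and Section 5 gives examples. The proofs occupy Sections 6–10, and Section 11 lists what remains open.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $W_2$ for the 2-Wasserstein distance, and $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. Set $g(x,z)=\nabla\ell(x,z)$ and $F_z(x)=x-\eta g(x,z)$. The transition kernel of (1.1) is $P$. Two runs are *synchronous* if they use the same samples. The sample space is standard Borel, and $\ell$ is jointly measurable. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

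## 2 Related Work

Dieuleveut, Durmus and Bach [DDB20] developed the Markov chain analysis of strongly convex SGD. Qu, Blanchet and Glynn [QBG23] and Zhang, Huo, Chen and Xie [ZHCX25] treated subquadratic tails. The closest work is that of Zhang, Mao and Mukherjee [ZMM26], who prove geometric ergodicity and scaling limits at flat minima. Their main curvature condition excludes unequal flatness in different directions, which they treat under coordinate separability.

Other approaches require less curvature but yield different conclusions. Hermer, Luke and Sturm [HLS23] prove qualitative convergence in law for random averaged maps. Yu et al. [YBVE21] cover dissipative nonconvex objectives through a minorization condition, which requires a density component in the noise. Altschuler and Talwar [AT23] determine the worst-case mixing time of the projected Langevin algorithm for convex potentials.

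Our proofs build on several established techniques. Paying in entropy to steer one process toward another is the principle behind coupling by change of measure [ATW06], generalized couplings [HMS11, BKS20] and shifted divergences [FMTT18, AT23]. We implement it by reweighting the samples of SGD. To pass from local to global estimates, we use the Harris argument of [HM11] and weighted Jacobian bounds as in [Ste99, QBG23]. The moment bound rests on the linear growth of coercive convex functions, which is used for Langevin Monte Carlo in [EH21]. Comparing a convex function of finite type with its Taylor polynomial on sublevel sets goes back to [BNW88].

### 2.1 Comparison

| Work | Objective | Conclusion |
|---|---|---|
| [DDB20] | Strongly convex | Exponential rate of order $\eta$ |
| [ZHCX25] | Strongly convex near the minimizer | Geometric convergence |
| [ZMM26] | Equally flat in all directions, or separable | Geometric convergence |
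| [AT23] | Convex on a domain of diameter $D$, with added $N(0,s^2I)$ noise | Worst-case mixing time $\Theta(D^2/s^2)$ |
| **Corollary 5** | Convex, with bounded set of minimizers | Mixing time $\Theta(R^2/\eta^2)$ for every instance |
| **Corollary 7** | Convex, with any smooth minimum of finite order | Exponential rate $\Theta(\eta^2/R^2)$ |

The hypotheses on the noise are not nested. For example, [DDB20, ZHCX25] allow unbounded and degenerate noise. Without curvature, some nondegeneracy is necessary: if all stochastic gradients vanish at two different minimizers, both points are fixed by SGD.

## 3 Main Results

We first state a coupling inequality and a moment bound, and then combine them to bound the mixing time.

**Assumption 1 (Convexity and smoothness).** Each $\ell(\cdot,z)$ is convex with $L$-Lipschitz gradient. The objective $f$ is finite, and its set of minimizers is nonempty and bounded.

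Fix a minimizer $x_*$, and put $f_*=f(x_*)$ and $\xi(z)=g(x_*,z)$. We constrain the noise only at this point.

**Assumption 2 (Noise at a minimizer).** For some $G,\sigma>0$, we have $\|\xi\|\le G$ almost surely and $\Sigma:=\mathbb E\,\xi\xi^\top\succeq\sigma^2I$.

For a finite dataset, Assumption 2 says exactly that the sample gradients at $x_*$ span $\mathbb R^d$. Let $\kappa=G^2/\sigma^2$, so that $\kappa\ge d$. Throughout the paper, Assumptions 1 and 2 hold and

$$\eta L\kappa\le 1/200.\tag{3.1}$$

Define

$$\tau=\eta G^2,\qquad K=\{f\le f_*+\tau\},\qquad R=\operatorname{diam}K,\qquad T=\frac{R^2}{\eta^2G^2},\qquad \rho=\frac{20\eta G^2}{\sigma}.$$

The set $K$ is a compact convex body, and $T$ is the time that a random walk with steps of length $\eta G$ needs to cross it. The length $\rho$ is the precision of the following coupling.

**Theorem 1 (Coupling by reweighting).** Let $x,y\in\mathbb R^d$, $r=\|x-y\|$ and $0<\beta\le\sigma^2/G$. One can construct a run $(x_t)$ of SGD from $x$ together with a process $(\tilde y_t)$ such that, for every $n\ge1$,

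$$\mathbb E\|\tilde y_n-x_n\|^2\le r^2,\tag{3.2}$$

$$\mathbb P(\|\tilde y_n-x_n\|>\rho)\le\frac{4r}{\eta\beta n}+\frac{8L}{\sigma^2n}\sum_{t<n}\mathbb E[f(x_t)-f_*],\tag{3.3}$$

$$\mathrm{TV}\big(\mathrm{Law}(\tilde y_n),P^n(y,\cdot)\big)\le\sqrt{\frac{2\beta r}{\eta\sigma^2}}.\tag{3.4}$$

To apply this theorem repeatedly, we need the chain to return to within distance $O(R)$ of $x_*$. Set

$$V(x)=\exp\Big(\frac{\sqrt{R^2+\|x-x_*\|^2}}{10R}\Big).$$

**Proposition 2 (Moment bounds).** For all $x_0,u\in\mathbb R^d$ and $n\ge0$,

$$\mathbb E\|x_n-u\|^2+\eta\sum_{t<n}\mathbb E[f(x_t)-f_*]\le\|x_0-u\|^2+2\eta n\,(f(u)-f_*+\tau).\tag{3.5}$$

There is also a universal constant $C_0\ge1$ such that

$$P^nV\le e^{-cn/T}V+C_0.\tag{3.6}$$

A stationary law exists, and every stationary law $\pi$ satisfies $\pi(V)\le C_0$.

**Theorem 3 (Upper bound).** For every stationary law $\pi$, every $x\in\mathbb R^d$ and every $t\ge0$,

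$$W_2\big(P^t(x,\cdot),\pi\big)\le\rho+CR\exp\Big(\frac{\|x-x_*\|}{20R}-\frac{ct}{\kappa T}\Big).$$

For a fixed problem, the residual $\rho$ has order $\eta$, while $R$ has order at least $\sqrt\eta$. The next result shows that the time scale $T$ is necessary for every problem.

**Proposition 4 (Lower bound).** If $x,y\in K$ and $\|x-y\|=R$, then $W_2(P^t(x,\cdot),P^t(y,\cdot))\ge R/2$ for all $t\le T/64$.

For a stationary law $\pi$, define

$$t_{\rm mix}(\epsilon)=\min\Big\{t:\ \sup_{x\in K}W_2(P^t(x,\cdot),\pi)\le\epsilon R\Big\}.$$

**Corollary 5 (Mixing time).** If $15\sqrt{\eta L\kappa}\le\epsilon<1/4$, then

$$\frac{R^2}{64\,\eta^2G^2}\le t_{\rm mix}(\epsilon)\le\frac{CR^2}{\eta^2\sigma^2}\log\frac1\epsilon.$$

Thus the objective affects the order of the mixing time only through the diameter of one sublevel set. As $\eta\downarrow0$, this diameter decreases to the diameter of the set of minimizers. The mixing time is consequently $\Theta(\eta^{-2})$ if there are several minimizers, and $o(\eta^{-2})$ otherwise.

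## 4 Further Implications

### 4.1 Exponential convergence without a residual

At distances below $\rho$, a change of sample is too coarse a tool. With more regularity, Theorem 1 nevertheless forces synchronous runs to contract at all distances.

**Assumption 3 (Fourth derivatives).** Each $\ell(\cdot,z)$ is $C^4$, and its fourth derivative has operator norm at most $M$ everywhere.

The rate involves an *upper* bound on the curvature along chords of $K$:

$$\Lambda=\max\Big\{1,\ \sup_{x\in\mathbb R^d,\ h\in K-K}\frac{h^\top\nabla^2f(x)h}{\tau+f(x)-f_*}\Big\}\le\frac{LR^2}{\tau}.$$

**Theorem 6 (Synchronization).** Suppose that Assumption 3 holds, $\eta L\le c/(d\kappa)$ and $\eta MR^2\le c/(d^5\kappa^2)$. Put

$$\gamma=\frac{c}{d^9\kappa^2\Lambda T}.$$

Then synchronous runs from any $x$ and $y$ satisfy

$$\mathbb E\|x_t-y_t\|^2\le C\exp\Big(\frac{\max\{\|x-x_*\|,\|y-x_*\|\}}{10R}-\gamma t\Big)\|x-y\|^2.\tag{4.1}$$

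The stationary law $\pi$ is unique, and

$$W_2\big(P^t(x,\cdot),\pi\big)\le CR\exp\Big(\frac{\|x-x_*\|}{20R}-\frac{\gamma t}4\Big).\tag{4.2}$$

For a fixed problem, the step size conditions hold for all small $\eta$, and $\gamma=\Omega(\eta^3)$.

### 4.2 Minima of finite order

**Corollary 7.** Suppose that Assumption 3 holds. Suppose also that, near $x_*$, the objective is $C^{m+1}$ and satisfies $f(x)-f_*\ge\mu\|x-x_*\|^m$, for some integer $m\ge2$ and $\mu>0$. Then, as $\eta\to0$, Theorem 6 holds with

$$\gamma=\Theta(\eta^2/R^2)=\Omega(\eta^{2-2/m}).$$

No bound of the form (4.1), with $C$ independent of $\eta$, holds with a rate of larger order than $\eta^2/R^2$. Every real-analytic $f$ satisfies the local hypotheses for some $m$.

## 5 Applications

**Example 1 (Quadratic loss).** Let $\ell(x,z)=\mu\|x-z\|^2/2$, where $z$ is bounded with nonsingular covariance. Then $R^2=8\tau/\mu$ and $T=8/(\eta\mu)$, which is the classical time scale.

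**Example 2 (Huber regression).** Consider a finite dataset with losses $h(\langle a_i,x\rangle-b_i)$, where $h$ is the Huber function with threshold $1$. Corollary 5 applies whenever the features with nonzero residual at $x_*$ span $\mathbb R^d$. No residual needs to lie in the quadratic part of $h$. For instance, take $d=1$, $a_1=a_2=1$ and $b_1=-b_2=2$. The objective is constant on $[-1,1]$, we have $R=2+4\sqrt\eta$, and the mixing time is $\Theta(\eta^{-2})$.

**Example 3 (Anisotropic flat minima).** Let $a_1,\dots,a_k$ span $\mathbb R^d$, let $m_1,\dots,m_k$ be positive even integers, and set

$$\ell(x,z)=\sum_{j=1}^k\big(1+\langle a_j,x\rangle^{m_j}\big)^{1/m_j}+\langle z,x\rangle,$$

where $z$ is uniform on the signed coordinate vectors. Assumptions 1–3 hold with $x_*=0$, and $f$ is real-analytic. In general, $f$ is neither separable nor equally flat in all directions.

Let $m$ be the least integer for which $\{a_j:m_j\le m\}$ spans $\mathbb R^d$. Near zero, $f-f_*$ is at least a constant multiple of $\|x\|^m$. It is at most a constant multiple of $\|x\|^m$ along a direction orthogonal to $\{a_j:m_j<m\}$. Hence $R=\Theta(\eta^{1/m})$, and both the mixing time and $1/\gamma$ are $\Theta(\eta^{2/m-2})$.

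## 6 Proof of the Coupling Inequality

In all proofs, we normalize $x_*=0$ and $f_*=0$. Standard facts about convex functions are collected in Lemma 9 of Appendix A.

**Proof of Theorem 1.** Start from $x_0=x$ and $\tilde y_0=y$, and write $D_t=\tilde y_t-x_t$. Call step $t$ *active* if

$$\|D_t\|>\rho\quad\text{and}\quad f(x_t)\le\frac{\sigma^2}{8L}.$$

At an active step, put $u=D_t/\|D_t\|$ and $\omega(z)=\beta\langle\Sigma^{-1}u,\xi(z)\rangle$. Since $\mathbb E\xi=\nabla f(0)=0$,

$$\mathbb E_\nu\omega=0,\qquad|\omega|\le\frac{\beta G}{\sigma^2}\le1,\qquad\mathbb E_\nu\omega^2\le\frac{\beta^2}{\sigma^2},\qquad\mathbb E_\nu[\omega\xi]=\beta u.\tag{6.1}$$

At other steps, put $\omega=0$. Given the past, draw $(z,z')$ from a maximal coupling of $\nu$ and $(1+\omega)\nu$. Set $x_{t+1}=F_z(x_t)$ and $\tilde y_{t+1}=F_{z'}(\tilde y_t)$. The conditional law of $z$ is always $\nu$, so $(x_t)$ is a run of SGD.

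**Part 1: one step.** At an inactive step, $z=z'$, and Lemma 9(a) gives $\|D_{t+1}\|\le\|D_t\|$. At an active step, write

$$h=g(\tilde y_t,z')-g(x_t,z'),\qquad Z=\eta\big(g(x_t,z)-g(x_t,z')\big).$$

Then $D_{t+1}=D_t-\eta h+Z$. By Lemma 9(a),

$$\begin{aligned}\|D_{t+1}\|^2&\le\|D_t\|^2-\eta^2\|h\|^2+2\langle D_t-\eta h,Z\rangle+\|Z\|^2\\&\le\|D_t\|^2+2\langle D_t,Z\rangle+2\|Z\|^2.\end{aligned}\tag{6.2}$$

Let $\mathbb E_t$ denote expectation given the past, and abbreviate $g=g(x_t,\cdot)$. Since the step is active, Lemma 9(b) gives $\mathbb E_\nu\|g-\xi\|^2\le\sigma^2/4$. By (6.1) and Cauchy–Schwarz,

$$\langle u,\mathbb E_tZ\rangle=-\eta\langle u,\mathbb E_\nu[\omega g]\rangle\le-\eta\beta+\eta\cdot\frac\beta\sigma\cdot\frac\sigma2=-\frac{\eta\beta}2.$$

The vector $Z$ vanishes when $z=z'$. On the event $z\ne z'$, the samples $z$ and $z'$ have the subprobability laws $\omega_-\nu$ and $\omega_+\nu$. Therefore

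$$\mathbb E_t\|Z\|^2\le2\eta^2\,\mathbb E_\nu\big[|\omega|\|g\|^2\big]\le4\eta^2\Big(\frac{\beta G^2}\sigma+\frac{\beta G}4\Big)\le\frac{5\eta^2\beta G^2}{\sigma}=\frac{\eta\beta\rho}4.$$

Substituting these estimates in (6.2) and using $\|D_t\|>\rho$, we get

$$\mathbb E_t\|D_{t+1}\|^2\le\|D_t\|^2-\frac{\eta\beta}2\|D_t\|.\tag{6.3}$$

This proves (3.2).

**Part 2: the number of active steps.** By (6.3) and concavity of the square root, $\mathbb E_t\|D_{t+1}\|\le\|D_t\|-\eta\beta/4$ at each active step. The expected total number of active steps is thus at most $4r/(\eta\beta)$.

Once $\|D_t\|\le\rho$, this remains true forever. So on the event $\|D_n\|>\rho$, each step $t<n$ is either active or has $f(x_t)>\sigma^2/(8L)$. Taking expectations of the two counts gives

$$n\,\mathbb P(\|D_n\|>\rho)\le\frac{4r}{\eta\beta}+\sum_{t<n}\mathbb P\Big(f(x_t)>\frac{\sigma^2}{8L}\Big).$$

Markov's inequality now yields (3.3).

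**Part 3: the entropy cost.** We have $\mathrm{KL}((1+\omega)\nu\,\|\,\nu)\le\mathbb E_\nu\omega^2$. Given only $z'_0,\dots,z'_{t-1}$, the law of $z'_t$ is a mixture of such reweightings. The chain rule and convexity of relative entropy therefore imply

$$\mathrm{KL}\big(\mathrm{Law}(z'_0,\dots,z'_{n-1})\,\|\,\nu^{\otimes n}\big)\le\frac{\beta^2}{\sigma^2}\cdot\frac{4r}{\eta\beta}.$$

The point $\tilde y_n$ is the output of (1.1), started at $y$, on these samples. Pinsker's inequality gives (3.4). ∎

## 7 Moment Bounds for SGD

**Proof of Proposition 2.** Lemma 9(b) gives $\mathbb E\|g(x,z)\|^2\le2G^2+4Lf(x)$. By convexity,

$$\mathbb E\|F_z(x)-u\|^2\le\|x-u\|^2-2\eta(f(x)-f(u))+2\eta\tau+4\eta^2Lf(x).$$

Using $4\eta L\le1$ and summing over time proves (3.5).

For (3.6), put $s(x)=\sqrt{R^2+\|x\|^2}$ and $A(x)=\langle x,g(x,z)-\xi\rangle\ge0$. Lemma 9(b) gives $\|g(x,z)\|^2\le2G^2+2LA(x)$, so

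$$\|F_z(x)\|^2\le\|x\|^2-2\eta\langle x,\xi\rangle-\eta A(x)+2\eta^2G^2.$$

Write $s=s(x)$. Concavity of the square root yields

$$\frac{s(F_z(x))-s}R\le Y_1-\frac{\eta A(x)}{2sR}+\frac R{sT},\qquad Y_1=-\frac{\eta\langle x,\xi\rangle}{sR}.\tag{7.1}$$

Here $\mathbb EY_1=0$ and $|Y_1|\le T^{-1/2}$. Dropping the term with $A$ and applying Hoeffding's lemma gives $PV\le e^{1/T}V$ everywhere.

Now suppose that $\|x\|\ge20R$, and let $\hat x=Rx/\|x\|$. Monotonicity of the gradient gives $A(x)\ge(\|x\|/R)A(\hat x)$. Moreover, $0\le A(\hat x)\le LR^2$, and $\mathbb EA(\hat x)\ge f(\hat x)\ge\tau$ by Lemma 9(c). The subtracted term in (7.1) is therefore at least

$$Y_2=\frac{\eta\|x\|A(\hat x)}{2sR^2}\in[0,1],\qquad\text{where}\quad\mathbb EY_2\ge\frac{\|x\|}{2sT}.$$

Use Cauchy–Schwarz, Hoeffding's lemma, and the bound $e^{-a}\le1-a/2$ on $[0,1]$:

$$\begin{aligned}\frac{PV(x)}{V(x)}&\le e^{R/(10sT)}\big(\mathbb Ee^{Y_1/5}\big)^{1/2}\big(\mathbb Ee^{-Y_2/5}\big)^{1/2}\\&\le\exp\Big(\frac1T\Big[\frac R{10s}+\frac1{100}-\frac{\|x\|}{40s}\Big]\Big)\le e^{-1/(200T)}.\end{aligned}$$

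We have $T\ge1$ by Lemma 9(d), and $V\le C$ on the ball of radius $20R$. Thus $PV\le(1-c/T)V+C/T$, and iteration gives (3.6).

The kernel is Feller, so the Krylov–Bogolyubov argument provides a stationary law. For any stationary $\pi$ and any $b>0$, Jensen's inequality gives

$$\pi(\min\{V,b\})\le\pi(\min\{e^{-cn/T}V+C_0,\,b\}).$$

Letting $n\to\infty$ and then $b\to\infty$ proves $\pi(V)\le C_0$. ∎

## 8 Proofs of the Mixing Bounds

**Proof of Theorem 3.** Write $S(x,y)=(V(x)+V(y))/(8C_0)$. If $S(x,y)\le1$, then $\|x\|,\|y\|\le A_0R$ for a universal constant $A_0\ge1$. Choose $n=\lceil C\kappa T\rceil$ with $C$ so large that

$$n\ge4096A_0^2\kappa T\qquad\text{and}\qquad P^nV\le V/4+C_0.$$

Suppose that $S(x,y)\le1$. Apply Theorem 1 with $\beta=\eta\sigma^2/(64A_0R)$, which is admissible because $\eta G\le R$. Since $r\le2A_0R$, the right side of (3.4) is at most $1/4$. By (3.5) with $u=0$, we have $n^{-1}\sum_{t<n}\mathbb Ef(x_t)\le3\tau$. The right side of (3.3) is then at most

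$$\frac{512A_0^2\kappa T}n+24\eta L\kappa\le\frac14.$$

Glue this construction to a maximal coupling of $\mathrm{Law}(\tilde y_n)$ and $P^n(y,\cdot)$. The result is a coupling $(x_n,y_n)$ of $P^n(x,\cdot)$ and $P^n(y,\cdot)$ with

$$\mathbb P(\|x_n-y_n\|>\rho)\le1/2.\tag{8.1}$$

Define $U(x,y)=\mathbf 1\{\|x-y\|>\rho\}\,(1+S(x,y))$. Every coupling satisfies $\mathbb ES(x_n,y_n)\le(S(x,y)+1)/4$. We claim that some coupling satisfies $\mathbb EU(x_n,y_n)\le\frac34U(x,y)$. With $S=S(x,y)$, there are three cases.

- If $\|x-y\|\le\rho$, the synchronous coupling keeps $U=0$.
- If $\|x-y\|>\rho$ and $S\le1$, then (8.1) gives $\mathbb EU\le\frac12+\frac{S+1}4\le\frac34(1+S)$.
- If $\|x-y\|>\rho$ and $S>1$, any coupling gives $\mathbb EU\le1+\frac{S+1}4\le\frac34(1+S)$.

Maximal coupling and gluing can be carried out measurably in $(x,y)$, so we may iterate over blocks of length $n$. Also, $\|x-y\|^2\le\rho^2+CR^2U(x,y)$. Draw $y\sim\pi$ and use $\pi(V)\le C_0$ to obtain

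$$W_2^2\big(P^{kn}(x,\cdot),\pi\big)\le\rho^2+CR^2V(x)(3/4)^k.$$

By Lemma 9(a), the distance to $\pi$ is nonincreasing in time. Taking $k=\lfloor t/n\rfloor$ completes the proof. ∎

**Proof of Proposition 4.** Apply (3.5) with $u=x_0=x\in K$. For $t\le T/64$, it gives

$$\mathbb E\|x_t-x\|^2\le4\eta\tau t\le R^2/16.$$

Hence $W_2(P^t(x,\cdot),\delta_x)\le R/4$. The same holds for $y$, and the triangle inequality proves the claim. ∎

## 9 Proof of Synchronization

Let $J_t(x)$ be the Jacobian of the random map $x_0\mapsto x_t$ at $x$. For a unit vector $v$, the tangent vectors $v_t=J_t(x)v$ obey $v_{t+1}=(I-\eta H_t)v_t$, where $H_t=\nabla^2\ell(x_t,z_t)$. Since $0\preceq\eta H_t\preceq I$, their norms are nonincreasing and

$$\eta\sum_{t<n}v_t^\top H_tv_t\le1-\|v_n\|^2.\tag{9.1}$$

### 9.1 Contraction near the minimum

Theorem 1 forces the mean of $v_t$ to move. A priori, this could happen through rotation with little loss of length. We control the rotation by following one principal axis of $K$, on the time scale belonging to that axis.

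**Lemma 8.** Under the hypotheses of Theorem 6, let $f(x)\le6\tau$ and $\|v\|=1$. Then, for all $t\ge Cd^3\kappa T$,

$$\mathbb E\|J_t(x)v\|^2\le1-\delta,\qquad\delta=\frac c{d^6\kappa\Lambda}.$$

**Proof.** **Part 1: choice of a direction and a time.** John's theorem [Joh48] provides an ellipsoid contained in $K$ whose dilation by $d$ about its center contains $K$. Put $\alpha=d^{-1/2}$. Some unit vector $a$ along a principal axis of this ellipsoid satisfies $\langle a,v\rangle\ge\alpha$.

Let $w\le R$ be the width of $K$ in direction $a$. Then $(w/d)a\in K-K$. Lemma 9(c) and the definition of $\Lambda$ give, for all $u\in\mathbb R^d$,

$$|\langle a,u\rangle|\le w\max\{1,f(u)/\tau\},\qquad a^\top\nabla^2f(u)a\le\frac{\Lambda d^2}{w^2}(\tau+f(u)).\tag{9.2}$$

By (3.5) with $u=x$,

$$\sum_{t<k}\mathbb Ef(x_t)\le14k\tau\qquad\text{for every }k.\tag{9.3}$$

Let $n_0=\lceil C_1d^3w^2/(\eta\sigma)^2\rceil$, where $C_1$ is a large universal constant. By (9.3), there is a deterministic $n\in[n_0,2n_0)$ with $\mathbb Ef(x_n)\le28\tau$. Since $w\ge\eta G\ge\eta\sigma$,

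$$n\le\frac{4C_1d^3w^2}{\eta^2\sigma^2}\le4C_1d^3\kappa T.\tag{9.4}$$

Set $r=20\rho/\alpha=400\sqrt{d\kappa}\,\eta G$ and $y=x+rv$. Lemma 9(d) and the condition $\eta L\le c/(d\kappa)$ ensure that $r\le w$. Finally, let $B=1+560/\alpha$, and let $\phi(u)$ be $\langle a,u\rangle$ clipped to $[-Bw,Bw]$.

**Part 2: the mean separation decreases.** Apply Theorem 1 with $\beta=3200\,dr/(\eta n)$. This is admissible for $C_1\ge3200$, since

$$\frac{\beta G}{\sigma^2}\le\frac{3200\,r\eta G}{C_1d^2w^2}\le1.$$

By (9.3), the right side of (3.3) is at most $1/(800d)+112\eta L\kappa\le\alpha^2/400$. Together with (3.2) and Cauchy–Schwarz, this gives

$$\mathbb E\|\tilde y_n-x_n\|\le\rho+r\alpha/20=r\alpha/10.$$

The right side of (3.4) is at most $80r/(\sqrt{C_1}\,dw)$. The function $\phi$ is 1-Lipschitz and has oscillation $2Bw$. As $B\le561\sqrt d$, a sufficiently large $C_1$ gives

$$\frac{|P^n\phi(y)-P^n\phi(x)|}r\le\frac\alpha{10}+\frac{160B}{\sqrt{C_1}\,d}\le\frac\alpha5.\tag{9.5}$$

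Now take synchronous runs from $x$ and $y$, and put $\bar v_t=(y_t-x_t)/r$, so that $\|\bar v_t\|\le1$. If $f(x_n)\le(B-1)\tau$, then (9.2) and $r\le w$ show that the clipping affects neither $x_n$ nor $y_n$. In that case, $\phi(y_n)-\phi(x_n)=r\langle a,\bar v_n\rangle$. The complementary event has probability at most $28/(B-1)=\alpha/20$, and on it the two sides differ by at most $2r$. Hence (9.5) implies

$$\mathbb E\langle a,\bar v_n\rangle\le3\alpha/10.\tag{9.6}$$

**Part 3: the tangent vector loses length.** Let $\theta=1-\mathbb E\|v_n\|^2$. By (9.4) and the second step size condition,

$$4\eta nMr^2\le Cd^4\kappa^2\eta MR^2\le\alpha^2/100.$$

Lemma 10 therefore gives

$$\mathbb E\|\bar v_n-v_n\|\le\sqrt{11\theta}+\alpha/10.\tag{9.7}$$

Next, $v-v_n=\eta\sum_{t<n}H_tv_t$, and $\mathbb E[H_t\mid x_t]=\nabla^2f(x_t)$. Cauchy–Schwarz and (9.1)–(9.4) yield

$$|\mathbb E\langle a,v-v_n\rangle|^2\le\theta\,\eta\sum_{t<n}\mathbb E\,a^\top\nabla^2f(x_t)a\le\frac{15\Lambda d^2\eta\tau n}{w^2}\,\theta\le60C_1\Lambda d^5\kappa\,\theta.$$

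Combining this with (9.6) and (9.7), we find

$$\alpha\le\langle a,v\rangle\le\frac{2\alpha}5+C\sqrt{\Lambda d^5\kappa\,\theta}.$$

Thus $\theta\ge c/(d^6\kappa\Lambda)$. The lemma follows from (9.4) and monotonicity of $\|v_t\|$. ∎

### 9.2 Proof of Theorem 6

Choose $N=\lceil Cd^3\kappa T\rceil$ with $C$ large. In particular, $P^NV\le V/4+C_0$.

Suppose that $V(x)\le4C_0$, so that $\|x\|\le A_0R$. By (3.5) with $u=0$, some deterministic $t_0<\lceil A_0^2T\rceil$ has $\mathbb Ef(x_{t_0})\le3\tau$. With probability at least $1/2$, we then have $f(x_{t_0})\le6\tau$. The Markov property and Lemma 8 give

$$\mathbb E\|J_N(x)v\|^2\le1-\delta/2\qquad\text{for every unit vector }v.$$

Define $Q=1+\delta V/(4C_0)$. We claim that, for all $x$ and all unit vectors $v$,

$$\mathbb E\big[\|J_N(x)v\|^2Q(x_N)\big]\le(1-\delta/4)\,Q(x).\tag{9.8}$$

Put $b=Q(x)-1$. The left side is at most $\mathbb E\|J_N(x)v\|^2+(b+\delta)/4$. If $b\le\delta$, this is at most $1-\delta/4+b/4$. If $b>\delta$, it is at most $1+b/2$. Since $\delta\le1$, both cases give (9.8).

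Iterating (9.8) yields $\mathbb E\|J_t(x)v\|^2\le Ce^{-\gamma t}V(x)$ for any $\gamma\le\delta/(4N)$. Integrate the Jacobian along the segment from $x$ to $y$ and apply Jensen's inequality. On this segment, $V\le\max\{V(x),V(y)\}$, so (4.1) follows.

Take the geometric mean of (4.1) and the bound $\mathbb E\|x_t-y_t\|^2\le\|x-y\|^2$. Since $\|x-y\|^2\le CR^2\sqrt{V(x)V(y)}$, we obtain

$$\mathbb E\|x_t-y_t\|^2\le CR^2e^{-\gamma t/2}V(x)V(y).$$

Averaging over $y\sim\pi$ proves (4.2) for every stationary law $\pi$. Uniqueness of limits then shows that $\pi$ is unique. ∎

## 10 Proofs of Corollaries

**Proof of Corollary 5.** Lemma 9(d) gives $\rho\le\sqrt{50\eta L\kappa}\,R\le\epsilon R/2$. Since $\|x\|\le R$ on $K$, Theorem 3 gives the upper bound. For $t\le T/64$, one of the two laws in Proposition 4 is at distance at least $R/4>\epsilon R$ from $\pi$. This gives the lower bound. ∎

**Proof of Corollary 7.** In this proof, constants may depend on the problem, but not on $\eta$. For a convex body $\mathcal B$ and a polynomial $p$ of degree at most $m$,

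$$|h^\top\nabla^2p(x)h|\le C_{d,m}\sup_{\mathcal B}|p|\qquad(x\in\mathcal B,\ h\in\mathcal B-\mathcal B).\tag{10.1}$$

Indeed, this statement is affine invariant. By John's theorem, we may assume that $\mathcal B$ lies between the centered balls of radii $1$ and $d$. It then follows from equivalence of norms on polynomials of degree at most $m$.

Let $p$ be the degree $m$ Taylor polynomial of $f$ at zero, and let $K_s=\{f\le s\}$. There is $s_0>0$ such that, for $0<s\le s_0$ and $x\in K_s$,

$$\|x\|\le Cs^{1/m},\qquad|f(x)-p(x)|\le Cs,\qquad\|\nabla^2f(x)-\nabla^2p(x)\|\le Cs^{(m-1)/m}.$$

Thus $|p|\le Cs$ on $K_s$. By (10.1), we have $h^\top\nabla^2f(x)h\le Cs$ for $x\in K_s$ and $h\in K_s-K_s$.

Given $x$, apply this with $s=\tau+f(x)$ if that number is at most $s_0$. Otherwise, the ratio defining $\Lambda$ is at most $LR^2/s_0$. Hence $\Lambda=O(1)$ and $\gamma=\Theta(1/T)$. Also, $R=O(\eta^{1/m})$.

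For optimality, apply (4.1) to the points of Proposition 4 at time $t=\lfloor T/64\rfloor$. This gives $1/4\le Ce^{-\gamma t}$, and hence $\gamma=O(1/T)$.

Finally, suppose that $f$ is real-analytic. If it had two minimizers, it would be constant on the segment between them, and hence on a whole line. This contradicts Assumption 1. Łojasiewicz's inequality for an isolated zero of an analytic function [Łoj59] then gives $f(x)\ge\mu\|x\|^m$ near zero, for some $\mu>0$ and integer $m\ge2$. ∎

## 11 Conclusion

For smooth convex losses with bounded, nondegenerate noise at a minimizer, SGD mixes on the time scale that a random walk needs to cross the $\eta G^2$-sublevel set. The upper and lower bounds match in $\eta$ for every instance, without assumptions of curvature or of a noise density.

Several refinements remain open. The bounds in Corollary 5 differ by a factor of order $\kappa\log(1/\epsilon)$. We have not optimized the powers of $d$ in Theorem 6 or the dependence on a distant starting point. Below the scale $\rho$, our proof requires Assumption 3, and we obtain the optimal rate only when $\Lambda$ stays bounded. We do not know whether either restriction is necessary for Wasserstein convergence.

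## Appendix A: Useful Lemmas

We keep the normalization $x_*=0$ and $f_*=0$.

**Lemma 9.** The following hold for all $x,y\in\mathbb R^d$.

(a) $\|F_z(x)-F_z(y)\|^2\le\|x-y\|^2-\eta^2\|g(x,z)-g(y,z)\|^2$.

(b) $\|g(x,z)-\xi\|^2\le L\langle x,g(x,z)-\xi\rangle$, and $\mathbb E\|g(x,z)-\xi\|^2\le2Lf(x)$.

(c) $x\in\max\{1,f(x)/\tau\}\,K$. In particular, $f(x)\ge\tau$ whenever $\|x\|\ge R$.

(d) The width $w$ of $K$ in any direction satisfies $(\eta G)^2\le\eta Lw^2/8$. In particular, $T\ge8/(\eta L)$.

**Proof.** Put $h=g(x,z)-g(y,z)$. A convex function with $L$-Lipschitz gradient satisfies [Nes04, Theorem 2.1.5]

$$\|h\|^2\le L\langle h,x-y\rangle,\qquad\|h\|^2\le2L\big(\ell(x,z)-\ell(y,z)-\langle g(y,z),x-y\rangle\big).$$

Part (a) follows from the first inequality and $\eta L\le1$. For (b), take $y=0$ and use $\mathbb E\xi=0$.

The inclusion in (c) follows from convexity and $f(0)=0$. Since $K$ lies in the ball of radius $R$ about zero, it gives $f(x)>\tau$ for $\|x\|>R$. Continuity covers the case $\|x\|=R$.

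For (d), the bound $f(x)\le L\|x\|^2/2$ shows that $K$ contains a ball of radius $\sqrt{2\tau/L}$. ∎

**Lemma 10.** Suppose that Assumption 3 holds. Consider synchronous runs from $x$ and $x+rv$, where $r>0$ and $\|v\|=1$. Put $v_t=J_t(x)v$ and $\bar v_t=(y_t-x_t)/r$. Then, almost surely,

$$\|\bar v_n-v_n\|^2\le11\,(1-\|v_n\|^2)+4\eta nMr^2.$$

**Proof.** Taylor's theorem gives

$$\nabla^2\ell(u+h,z)+\nabla^2\ell(u-h,z)\preceq2\nabla^2\ell(u,z)+M\|h\|^2I.$$

By convexity, the second term on the left may be dropped. Let $\bar H$ be the average of $\nabla^2\ell(\cdot,z_t)$ over the segment from $x_t$ to $y_t$, which has length at most $r$. With $H=H_t$ and $b=Mr^2$, we obtain

$$\bar H\preceq2H+bI,\qquad H\preceq2\bar H+bI.$$

The error $e_t=\bar v_t-v_t$ satisfies $\|e_t\|\le2$ and

$$e_{t+1}=e_t-\eta(\bar He_t+\bar Hv_t-Hv_t).$$

Put $p=e_t^\top\bar He_t$ and $q=v_t^\top Hv_t$. Then $v_t^\top\bar Hv_t\le2q+b$ and $e_t^\top He_t\le2p+4b$. Young's inequality gives

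$$-2e_t^\top\bar Hv_t\le\frac p2+4q+2b,\qquad2e_t^\top Hv_t\le\frac p2+4q+b.$$

Since $0\preceq H,\bar H\preceq LI$, we also have

$$\|\bar He_t+\bar Hv_t-Hv_t\|^2\le3L(p+3q+b).$$

Expand $\|e_{t+1}\|^2$ and use $3\eta L\le1$. The terms in $p$ cancel, leaving

$$\|e_{t+1}\|^2\le\|e_t\|^2+\eta(11q+4b).$$

Summing from $e_0=0$ and applying (9.1) proves the lemma. ∎
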